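# Finite-sample optimality of the Conditional Tail Expectation for log-convex tails with concave elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk measures for heavy-tailed losses are usually compared through the asymptotic variances of their estimators. We give an exact comparison. Consider an independent sample with finite mean from a smooth density $f$ on a half-line, which is log-convex and has a concave elasticity $-yf'(y)/f(y)$. Generalized Pareto distributions with index in $[0,1)$ are examples. We prove that, among all convex monetary statistics with a given expectation, the empirical Conditional Tail Expectation is the smallest in the convex order. This holds for every sample size and every level, and the variance may be infinite. For the Burr, Fréchet, Student and lognormal distributions, it holds among statistics of the $M$ largest observations, given that these exceed an explicit threshold. The proof rests on a total positivity property of order statistics, for which the two shape conditions are necessary. The optimality fails for generalized Pareto distributions with a negative index. An asymptotic version is obtained for regression risk measures based on a fixed number of exceedances, under regular variation with index in $(0,1)$ and a continuity condition in the covariate.

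**Keywords:** Conditional Tail Expectation, Coherent risk measures, Convex order, Heavy-tailed distributions, Order statistics, Total positivity.

**AMS 2000 subject classification:** 62G32, 62G30, 60E15, 91B30.

## 1 Introduction

The Conditional Tail Expectation (CTE), or Expected Shortfall, is the average loss beyond the Value-at-Risk (VaR). It is coherent [2], and it has several axiomatic characterizations [16, 20]. It also has many competitors. El Methni, Gardes and Girard [10, 11] introduced the Conditional Tail Moments (CTM), expressed a list of risk measures through them, and obtained the asymptotic distributions of their kernel estimators at extreme levels. Similar results are available for Wang distortion measures [12], expectiles [8] and extremiles [7].

Such results raise a question that they do not answer: for a given amount of capital, which risk measure is computed most accurately from the data? Pairwise comparisons of VaR and CTE appear in [21] and in [4], where the two levels are adjusted so that the measures have the same value. Aichele, Cialenco, Jelito and Pitera [1] describe all coherent functions of a sample, and show numerically that the choice among them has a substantial effect. Asymptotic variances are of limited help here, because extreme risk measures depend on few observations and the variance is often infinite. Indeed, the limit theorem of [10] for the CTE requires a diverging number of exceedances and a tail index below $1/2$. Recent advances [5, 9] concern the estimation of the CTE itself, and do not rank it among other risk measures.

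We answer the question without passing to a limit, for independent observations whose density is log-convex with a concave elasticity above a threshold. The precise assumptions are (F.1)–(F.3) below. The first contribution is that every convex monetary statistic of the tail observations is distributed as an empirical CTE plus a noise with zero conditional mean. At equal expected capital, the empirical CTE therefore has the smallest risk for every convex loss function, and the smallest probability of being exceeded by the next loss. The second contribution is the property behind this result: the empirical CTE and suitable ratios of weighted spacings have a totally positive joint density. The third is an asymptotic version with covariates, for tail indices in $(0,1)$ and levels at the boundary of the sample.

One special case is classical. For exponential samples and linear combinations of order statistics, the comparison follows from the inequality of Marshall and Proschan [18]. Our ratios are a truncated form of the total time on test statistics [3], and the order that they define is related to the mean residual life order of [15]. The correlation inequality that we use is due to Fortuin, Kasteleyn and Ginibre [13], in the form given by Karlin and Rinott [14]. To our knowledge, the total positivity property and the resulting optimality are new.

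Section 2 describes the statistics to be compared. Section 3 contains the exact results, and Section 4 deals with covariates. All proofs are in the Appendix.

## 2 Convex risk statistics: definition and comparison

### 2.1 The empirical CTE and its competitors

Let $M\ge2$. For $y\in\mathbb R^M$, write $y_{(1)}\ge\dots\ge y_{(M)}$ for the ordered coordinates. For a real number $\kappa\in[1,M]$, let $k_i=\min(i,\kappa)$ and
$$T_\kappa(y)=\frac1\kappa\sum_{i=1}^M(k_i-k_{i-1})\,y_{(i)}.$$
When $\kappa$ is an integer, this is the mean of the $\kappa$ largest coordinates. When $y$ consists of the $M$ largest values of a sample of size $n$, it is the CTE of level $\kappa/n$ of the empirical distribution.

Let $\mathbf 1=(1,\dots,1)$. We call $R:\mathbb R^M\to\mathbb R$ a *convex risk statistic* if it is symmetric and satisfies:

**(R.1)** $R$ is convex, non-decreasing in each coordinate, and $R(0)=0$.

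**(R.2)** $R(y+b\mathbf 1)\le R(y)+b$ for all $y$ and all $b\ge0$.

It is *monetary* if (R.2) is an equality, and *coherent* if it is also positively homogeneous. Examples are listed in Table 1.

| Statistic | Type |
|---|---|
| Mixtures of the $T_\kappa$ (spectral measures, concave distortions) | coherent |
| Suprema of such mixtures | coherent |
| Empirical expectile of order $\tau\ge1/2$ | coherent |
| Entropic measure $\theta^{-1}\log(M^{-1}\sum_ie^{\theta y_i})$, $\theta>0$ | monetary |
| Root of the CTM, $(k^{-1}\sum_{i\le k}(y_{(i)})_+^a)^{1/a}$, $a\ge1$ | convex |

Table 1: Some convex risk statistics

The class contains the plug-in estimator of every law-invariant coherent risk measure. It does not contain the empirical VaR, the tail variance or Weissman-type estimators, and we make no claim about them.

### 2.2 Comparison in the tail

Let $Y_1,\dots,Y_n$ be independent with distribution function $F$, let $\bar F=1-F$, and let $2\le M\le n$. Statistics are evaluated at $(Y_{(1)},\dots,Y_{(M)})$. Given a threshold $u\ge0$, we write $\mathbb P_u$ and $\mathbb E_u$ for probability and expectation conditionally on $\{Y_{(M)}>u\}$.

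If $F(u)=0$, there is no conditioning and one may take $M=n$. This loses nothing, since a convex risk statistic of the $M$ largest values equals $\max_{|I|=M}R(y_I)$, which is a convex risk statistic of the whole sample. In general, if $M\le n\bar F(u)/2$, Chernoff's bound shows that the excluded event has probability at most $\exp(-n\bar F(u)/8)$.

We write $A\le_{cx}B$ if $\mathbb E_u\Phi(A)\le\mathbb E_u\Phi(B)$ for every convex $\Phi:\mathbb R\to\mathbb R$. With $\Phi'$ the right derivative, let
$$B_\Phi(a,b)=\Phi(a)-\Phi(b)-\Phi'(b)(a-b)\ge0.$$

### 2.3 Ratios of weighted spacings

Fix $\kappa\in(1,M]$. For $y_1>\dots>y_M>y_{M+1}:=0$, define
$$S_j=\sum_{i=1}^jk_i(y_i-y_{i+1}),\qquad s_j=\frac{S_{j-1}}{S_j}\quad(2\le j\le M),\qquad s_{M+1}=S_M=\kappa T_\kappa(y).\tag{1}$$
The map $y\mapsto s=(s_2,\dots,s_{M+1})$ is a diffeomorphism onto $(0,1)^{M-1}\times(0,\infty)$. The last coordinate is the CTE, up to the factor $\kappa$. The other coordinates describe the shape of the sample.

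A density $p$ is *multivariate totally positive of order two* (MTP$_2$) if $p(a\vee b)\,p(a\wedge b)\ge p(a)\,p(b)$ for all $a,b$, where $\vee$ and $\wedge$ act coordinatewise.

## 3 Main results

Three conditions are placed on the distribution above $u$.

**(F.1)** On $(u,\infty)$, $F$ has a positive, twice continuously differentiable density $f$, and $\int_u^\infty yf(y)dy<\infty$.

**(F.2)** On $(u,\infty)$, $f$ is log-convex and the elasticity $\psi(y)=-yf'(y)/f(y)$ is concave.

**(F.3)** Either $M=n$, or $yf(y)/F(y)$ is non-increasing on $(u,\infty)$.

Log-convexity means that $\psi(y)/y$ is non-increasing. When $u=0$, condition (F.2) reduces to $\psi$ being non-negative and concave. Condition (F.3) holds whenever $\psi\ge1$ on $(u,\infty)$. In that case the distribution below $u$ is arbitrary; for instance, it may have an atom at zero, as daily rainfall does.

Table 2 lists examples, with $\gamma\in(0,1)$ and an arbitrary scale parameter omitted. In the first five rows $F(u)=0$, and in the last four $\psi\ge1$ on $(u,\infty)$.

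| Distribution | $\psi(y)$ | Threshold |
|---|---|---|
| Pareto, $\bar F(y)=y^{-1/\gamma}$ | $1+1/\gamma$ | $u=1$ |
| Generalized Pareto | $(1+\gamma)y/(1+\gamma y)$ | $u=0$ |
| Exponential | $y$ | $u=0$ |
| Weibull, shape $\theta\le1$ | $1-\theta+\theta y^\theta$ | $u=0$ |
| Gamma, shape $\theta\le1$ | $1-\theta+y$ | $u=0$ |
| Fréchet, $F(y)=\exp(-y^{-1/\gamma})$ | $1+(1-y^{-1/\gamma})/\gamma$ | $u=\gamma^{-\gamma}$ |
| Burr, $\bar F(y)=(1+y^{1/\gamma})^{-1}$ | $1+(2F(y)-1)/\gamma$ | $\bar F(u)=\gamma/2$ |
| Student, $\nu>1$ | $(\nu+1)y^2/(\nu+y^2)$ | $u=\sqrt\nu$ |
| Lognormal, $\log Y\sim\mathcal N(0,\sigma^2)$ | $1+\sigma^{-2}\log y$ | $u=e$ |

Table 2: Distributions covered by Theorem 1

**Theorem 1** *Assume **(F.1)**–**(F.3)**. Let $\kappa\in[1,M]$, and let $R$ be a convex risk statistic with $\mathbb E_uR\ge\mathbb E_uT_\kappa$. Set $\tilde R=R/\mathbb E_uR$ and $\tilde T=T_\kappa/\mathbb E_uT_\kappa$. Then, for every convex $\Phi:\mathbb R\to\mathbb R$,*
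$$\mathbb E_u\Phi(\tilde R)\ \ge\ \mathbb E_u\Phi(\tilde T)+\mathbb E_uB_\Phi(\tilde R,\tilde T),\tag{2}$$
*where the value $+\infty$ is allowed. In particular,*
$$\tilde T\le_{cx}\tilde R\qquad\text{and}\qquad T_\kappa-\mathbb E_uT_\kappa\le_{cx}R-\mathbb E_uR.$$

Thus the empirical CTE has the smallest relative and absolute fluctuations among convex risk statistics that require at least as much capital on average. The last term of (2) quantifies the loss incurred by a competitor. The statement resembles the Lehmann–Scheffé theorem, but $T_\kappa$ is in general not sufficient, and the constraint on the mean is imposed at one distribution only.

For monetary statistics, the means can always be matched.

**Corollary 1** *Assume **(F.1)**–**(F.3)**, and let $R$ be a monetary convex risk statistic. There is a unique $\kappa\in[1,M]$ with $\mathbb E_uT_\kappa=\mathbb E_uR$, and it has the following properties.*

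*(i) For every target $\tau\in\mathbb R$ and every convex loss $\Phi$, $\mathbb E_u\Phi(T_\kappa-\tau)\le\mathbb E_u\Phi(R-\tau)$. If $\Phi$ is strictly convex and the left-hand side is finite, the inequality is strict unless $R=T_\kappa$ on $(u,\infty)^M$.*

*(ii) If $Y_0$ has distribution $F$ and is independent of the sample, then*
$$\mathbb P_u(Y_0>T_\kappa)\le\mathbb P_u(Y_0>R)\qquad\text{and}\qquad\mathbb E_u(Y_0-T_\kappa)_+\le\mathbb E_u(Y_0-R)_+.$$

By Strassen's theorem [19], part (i) means that $R$ is distributed as $T_\kappa+\varepsilon$ with $\mathbb E(\varepsilon|T_\kappa)=0$. It also reduces the choice among the symmetric coherent estimators of [1], under our assumptions, to the choice of one real number. For Pareto samples with a finite variance, the resulting bound is explicit.

**Corollary 2** *Let $\bar F(y)=y^{-1/\gamma}$ for $y\ge1$, with $0<\gamma<1/2$, and let $M=n$. If $k\in\{1,\dots,n\}$ and $R$ is a convex risk statistic with $\mathbb ER\ge\mathbb ET_k$, then*
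$$\frac{\mathrm{var}(R)}{(\mathbb ER)^2}\ \ge\ \left(1+\frac{\gamma^2}{k(1-2\gamma)}\right)\prod_{j=k+1}^n\left(1+\frac{\gamma^2}{j(j-2\gamma)}\right)-1+\mathbb E(\tilde R-\tilde T)^2,$$
*with equality for $R=T_k$.*

As $k\to\infty$ and $n/k\to\infty$, the explicit part of this bound is equivalent to $2\gamma^2(1-\gamma)/\{(1-2\gamma)k\}$. This is the variance found for the CTE in [10, Corollary 1], without the kernel factor. The gap can be large: the asymptotic variance of the empirical expectile given in [8] exceeds that of the CTE with the same value by the factor $(1-\gamma)^{-1/\gamma}\in(e,4)$.

Theorem 1 is deduced from the next result, which also shows where (F.2) comes from.

**Theorem 2** *Assume **(F.1)**, and let $p$ be the density under $\mathbb P_u$ of the vector $s$ defined by (1).*

*(i) If **(F.2)** and **(F.3)** hold, then $p$ is MTP$_2$ for every $\kappa\in(1,M]$.*

*(ii) If $p$ is MTP$_2$ for $\kappa=3$ and some $3\le M\le n$, then **(F.2)** holds.*

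Part (ii) concerns total positivity; we do not claim that (F.2) is necessary for (2). Some condition on the tail is needed, however.

**Proposition 1** *Let $F$ be continuous, with a finite mean and a finite right endpoint $y^*$, and let $\epsilon\mapsto\bar F(y^*-\epsilon)$ be regularly varying at $0$ with a positive index. Let $M=n\ge3$ and $1<\kappa\le n-1$. Then there are a coherent statistic $R$ and a convex $\Phi$ such that $\mathbb ER=\mathbb ET_\kappa$ and $\mathbb E\Phi(R)<\mathbb E\Phi(T_\kappa)$.*

Among generalized Pareto distributions with a finite mean, the optimality therefore holds at all sample sizes and levels if and only if $\gamma\ge0$.

The level in Corollary 1 depends on $F$. For coherent statistics, one level can be computed in advance, at the price of an inequality between the means.

**Theorem 3** *Let $R$ be a coherent statistic on $\mathbb R^M$. Let $\kappa\in[1,M]$ solve $\mathbb ER(\xi)=\mathbb ET_\kappa(\xi)$, where $\xi$ consists of $M$ independent standard exponential variables. Then, for all $n\ge M$ and all $F$ satisfying **(F.1)**–**(F.3)**, we have $\mathbb E_uT_\kappa\le\mathbb E_uR$, and the conclusions of Theorem 1 hold with this $\kappa$.*

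## 4 Application: Regression risk measures

Suppose now that each loss comes with a covariate, and that the risk at $x$ is estimated from the $N$ observations whose covariates lie in the ball $B(x,h)$. With the uniform kernel and the level $\kappa/N$, the estimator of the regression CTE in [10] is $T_\kappa$, except that it omits the boundary term in $Y_{(\lceil\kappa\rceil)}$.

### 4.1 Exact results

If the pairs $(X_i,Y_i)$ are independent and identically distributed, then, given $N$, the responses in the ball form an independent sample from $F_h(y)=\mathbb P(Y\le y\,|\,X\in B(x,h))$. Section 3 applies whenever $F_h$ satisfies (F.1)–(F.3).

For example, let $Y=\sigma(X)\varepsilon$, where $\sigma$ is bounded away from $0$ and $\infty$, and $\varepsilon$ is independent of $X$ with the Fréchet or Burr distribution of Table 2. For large $y$, $\bar F_h(y)$ is a convergent power series $a_1w-a_2w^2+\cdots$ in $w=y^{-1/\gamma}$, with $a_1,a_2>0$. Hence
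$$\psi(y)=1+\frac1\gamma-\frac{2a_2}{\gamma a_1}\,y^{-1/\gamma}+O(y^{-2/\gamma}),$$
and this expansion can be differentiated termwise. Conditions (F.1)–(F.3) thus hold for $u$ large enough, whatever the bandwidth.

### 4.2 A tail index depending on the covariate

When the tail index varies, $F_h$ need not satisfy (F.2). An asymptotic result remains true without any shape condition.

We treat the design points $x_1,\dots,x_N$, which may depend on $N$, as fixed. The responses are $Y_i=q(U_i|x_i)\ge0$, where the $U_i$ are independent and uniform on $(0,1)$, and $q(t|x)$ is the conditional VaR of level $t$.

**(C.1)** The function $q(\cdot|x)$ is regularly varying at $0$ with index $-\gamma(x)$, where $0<\gamma(x)<1$.

**(C.2)** For some $t_0\in(0,1)$,
$$\omega_N:=\max_{i\le N}\ \sup_{t\le t_0}\frac{|\log q(t|x_i)-\log q(t|x)|}{\log(1/t)}=o(1/\log N).$$

For the Fréchet and Burr models with a Lipschitz tail index, (C.2) holds as soon as $h\log N\to0$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and let
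$$W_\kappa=\frac1\kappa\sum_{i\ge1}(k_i-k_{i-1})\,\Gamma_i^{-\gamma(x)}.$$

**Theorem 4** *Assume **(C.1)** and **(C.2)**, and fix $\kappa\ge1$. Let $R_N:\mathbb R^N\to\mathbb R$ satisfy **(R.1)** and **(R.2)**; it need not be symmetric and may depend on the design. If $\liminf\mathbb ER_N/\mathbb ET_\kappa\ge1$, then, for every convex $\Phi:\mathbb R\to\mathbb R$,*
$$\liminf_{N\to\infty}\mathbb E\,\Phi\!\left(\frac{R_N}{\mathbb ER_N}\right)\ \ge\ \mathbb E\,\Phi\!\left(\frac{W_\kappa}{\mathbb EW_\kappa}\right).$$
*If $\Phi$ is also Lipschitz, the right-hand side is the limit of $\mathbb E\Phi(T_\kappa/\mathbb ET_\kappa)$.*

The competitors include every law-invariant coherent risk measure combined with every non-negative kernel supported in the window. The number of exceedances is bounded and $\gamma(x)$ may exceed $1/2$, so this regime lies outside the Gaussian theory of [10].

## 5 Appendix: Proofs

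### 5.1 Preliminary results

We use the FKG inequality in the following form [14, Theorem 4.2]. If a random vector has an MTP$_2$ density on a product of intervals, and $G,H$ are bounded coordinatewise non-decreasing functions of it, then
$$\mathbb E(GH)\ge\mathbb E(G)\,\mathbb E(H).\tag{3}$$
By truncation, (3) extends to the case where $G$, $H$ and $GH$ are integrable. Product densities are MTP$_2$. The property is preserved when the density is multiplied by positive functions of single coordinates and renormalized.

**Lemma 1** *Let $R$ satisfy **(R.1)** and **(R.2)**.*

*(i) $|R(y)-R(y')|\le\max_i|y_i-y_i'|$, and $0\le R\le T_1$ on $[0,\infty)^M$.*

*(ii) $R(\lambda y-b\mathbf1)\ge\lambda R(y)-b$ for all $\lambda\ge1$ and $b\ge0$.*

*(iii) If $R$ is symmetric and $T_l(y)\le T_l(y')$ for $l=1,\dots,M$, then $R(y)\le R(y')$. If $R$ is also monetary, then $T_M\le R\le T_1$.*

**Proof.** Part (i) follows from monotonicity, (R.2) and $R(0)=0$. For (ii), condition (R.2) gives $R(\lambda y-b\mathbf1)\ge R(\lambda y)-b$, and convexity with $R(0)=0$ gives $R(\lambda y)\ge\lambda R(y)$.

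In (iii), $y$ is weakly majorized by $y'$. It is therefore bounded above, coordinatewise, by a convex combination of permutations of $y'$ [17, Chapters 2 and 5], and $R(y)\le R(y')$ follows. The last claim is obtained by comparing $y$ with $T_M(y)\mathbf1$ and $T_1(y)\mathbf1$. ■

In the next two lemmas, $\kappa\in(1,M]$ is fixed, $m=\lceil\kappa\rceil$, $T=T_\kappa$, and $y$ is regarded as a function of $s$ through (1). Set $S_0=0$ and
$$c_j=T_{k_j}(y)\quad(1\le j\le M),\qquad c_{M+1}=0,\qquad D_j=s_j\,\partial/\partial s_j.$$
Thus $c_j=T_j$ for $j<m$, $c_j=T$ for $m\le j\le M$, and $c_j$ is non-increasing in $j$. Summation by parts gives
$$S_j=k_j(c_j-y_{j+1}),\qquad S_{j-1}=k_j(c_j-y_j),\qquad1\le j\le M.\tag{4}$$

**Lemma 2** *For $2\le j\le M+1$ and $1\le i\le M$, we have $D_jy_i=(y_i-c_j)\,\mathbb I\{i\le j\}$. Moreover, $D_lc_j=0$ for $2\le l<j$. The Jacobian of $s\mapsto y$ is, up to a constant, a monomial in $s$.*

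**Proof.** Since $S_i=s_{i+1}\cdots s_{M+1}$, we have $D_jS_i=S_i\,\mathbb I\{i<j\}$. Also,
$$y_i=\sum_{l=i}^M\frac{S_l-S_{l-1}}{k_l}.$$
This gives $D_{M+1}y_i=y_i$, and $D_jy_i=0$ for $i>j$. For $i\le j\le M$, it gives $D_jy_i=y_i-y_j-S_{j-1}/k_j$, which equals $y_i-c_j$ by (4).

By (4) again, for $j\le M$, $c_j=y_{j+1}+S_j/k_j$ depends only on $S_j,\dots,S_M$. Hence $D_lc_j=0$ for $l<j$. Finally, $S\mapsto y$ is linear, and $s\mapsto S$ is triangular with Jacobian $S_2\cdots S_M$. ■

The following monotonicity is the only way in which the axioms on $R$ interact with the coordinates (1).

**Lemma 3** *Let $R$ be a convex risk statistic, and let $Z=S_{m-1}=s_m\cdots s_{M+1}$. Then $\Delta=(R-T)/Z$ is non-decreasing in each coordinate of $s$.*

**Proof.** Let $s\le s'$ coordinatewise, and use primes for the quantities attached to $s'$. Put $\lambda=Z'/Z$. Then $\lambda\ge T'/T\ge1$, so that $b:=\lambda T-T'\ge0$. Let
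$$\tilde y=\lambda y-b\mathbf1=T'\mathbf1+\lambda(y-T\mathbf1).$$

For $1\le j\le m-1$, the ratio $S_j/Z=s_{j+1}\cdots s_{m-1}$ is non-decreasing in $s$. For $j\ge m-1$, so is $Z/S_j=s_m\cdots s_j$. Therefore
$$\lambda S_j\le S_j'\quad(j\le m-1),\qquad\lambda S_j\ge S_j'\quad(j\ge m-1).\tag{5}$$
From (4), $c_j-c_{j+1}=S_j(1/k_j-1/k_{j+1})$ for $j<M$. It follows that
$$T_l(y)=T+\sum_{j=l}^{m-1}S_j\Big(\frac1{k_j}-\frac1{k_{j+1}}\Big)\quad(l\le m-1),\qquad y_i=T-\frac{S_{i-1}}\kappa\quad(i\ge m).\tag{6}$$

By (5) and (6), $T_l(\tilde y)\le T_l(y')$ for $l\le m-1$, and $\tilde y_i\le y_i'$ for $i\ge m$. Both vectors are ordered, so $T_l(\tilde y)\le T_l(y')$ for all $l=1,\dots,M$. Lemma 1(iii) and (ii) yield
$$R(y')\ge R(\tilde y)\ge\lambda R(y)-b.$$
This is $R(y')-T'\ge\lambda(R(y)-T)$, that is, $\Delta'\ge\Delta$. ■

The last lemma couples the regression sample with a Pareto sample.

**Lemma 4** *Assume **(C.1)** and **(C.2)**. Let $a_N=q(1/N|x)$ and $P_i=(NU_i)^{-\gamma(x)}$. Then $\mathbb E\max_i|Y_i/a_N-P_i|\to0$.*

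**Proof.** Write $\gamma=\gamma(x)$. For $0<v<N$, let $g_{N,i}(v)=q(v/N|x_i)/a_N$ and
$$\eta_N(v)=\max_i\sup_{v\le w<N}|g_{N,i}(w)-w^{-\gamma}|.$$
For fixed $v$, (C.1) and (C.2) give $g_{N,i}(v)\to v^{-\gamma}$ uniformly in $i$. The functions $g_{N,i}$ are non-negative and non-increasing, and the limit is continuous and vanishes at infinity. Hence $\eta_N(v)\to0$ for every $v>0$.

Choose $\gamma<\gamma_1<\gamma_2<1$. For large $N$ and all $v\le1$, Potter's bound [6, Theorem 1.5.6] and (C.2) give
$$g_{N,i}(v)\le2v^{-\gamma_1}(N/v)^{\omega_N}\le4v^{-\gamma_2}.$$
Thus $\eta_N(v)\le4\min(v,1)^{-\gamma_2}$. The maximum in the statement is at most $\eta_N(N\min_iU_i)$, and $N\min_iU_i$ has density $(1-v/N)^{N-1}\le e^{-v/2}$ on $(0,N)$. Dominated convergence completes the proof. ■

### 5.2 Proofs of main results

**Proof of Theorem 2.** Under $\mathbb P_u$, the $M$ largest observations have a density proportional to $F(y_M)^{n-M}\prod_if(y_i)$ on $\{y_1>\dots>y_M>u\}$. Note that $y_M=s_{M+1}(1-s_M)/\kappa$. By Lemma 2, $p$ vanishes outside
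$$\mathcal D=\{s\in(0,1)^{M-1}\times(0,\infty):\ s_{M+1}(1-s_M)>\kappa u\},$$
and on $\mathcal D$ it is a monomial times $\exp(L+G)$, where
$$L=\sum_{i=1}^M\log f(y_i),\qquad G=(n-M)\log F(y_M).$$

Let $r=-f'/f$ and $\psi_c(y)=(y-c)r(y)$, so that $\psi_0=\psi$. Lemma 2 gives $D_jL=-\sum_{i\le\min(j,M)}\psi_{c_j}(y_i)$ and
$$D_lD_jL=-\sum_{i=1}^l(y_i-c_l)\,\psi_{c_j}'(y_i),\qquad2\le l<j\le M+1.\tag{7}$$

**(i)** The set $\mathcal D$ is convex and stable under $\vee$ and $\wedge$. For $a,b\in\mathcal D$, it thus contains the parallelogram with vertices $a\wedge b$, $a$, $b$, $a\vee b$. The two sides $(a-b)_+$ and $(b-a)_+$ are non-negative and involve disjoint sets of coordinates. By integration over the parallelogram, it suffices to show that the mixed second derivatives of $L+G$ are non-negative on $\mathcal D$.

The function $G$ depends only on $(s_M,s_{M+1})$, and $D_{M+1}G=(n-M)y_Mf(y_M)/F(y_M)$. Since $y_M$ decreases with $s_M$, (F.3) gives $D_MD_{M+1}G\ge0$.

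We turn to $L$. By (F.2), $r$ is non-increasing. It is non-negative, since otherwise $f$ would be ultimately increasing. Then $\psi$ is concave and non-negative on a half-line, hence non-decreasing. We claim that, for $y>u$, $c'>u$ and $0\le c\le c'$,
$$(y-c')\big(\psi_c'(y)-\psi_c'(c')\big)\le0\qquad\text{and}\qquad\psi_c'(c')\ge0.\tag{8}$$
Both expressions are affine in $c$, so it is enough to check the endpoints. For $c=0$, (8) holds because $\psi$ is concave and non-decreasing. For $c=c'$, the first expression is
$$(y-c')\big(r(y)-r(c')\big)+(y-c')^2r'(y)\le0,$$
and the second is $r(c')\ge0$. This proves (8).

Apply (8) in (7) with $c=c_j$ and $c'=c_l$. We obtain
$$D_lD_jL\ \ge\ -\psi_{c_j}'(c_l)\sum_{i=1}^l(y_i-c_l)\ =\ \psi_{c_j}'(c_l)\,l\,(T_{k_l}-T_l)\ \ge\ 0,$$
where the last step uses $k_l\le l$.

**(ii)** If $p$ is MTP$_2$, the mixed second derivatives of $L+G$ are non-negative on $\mathcal D$. Since $M\ge3$, $G$ does not depend on $s_2$. With $\kappa=3$ we have $c_2=(y_1+y_2)/2$, and (7) with $l=2$ shows that
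$$\psi_{c_j}'(y_1)\le\psi_{c_j}'(y_2)\qquad\text{for all }j\ge3.$$
The choice $j=M+1$ proves that $\psi$ is concave. Next take $j=3$, $y_1=y+\epsilon$, $y_2=y-\epsilon$ and $y_3=y-2\epsilon$. Then $c_3=y+O(\epsilon)$, and
$$\psi_{c_3}'(y_1)-\psi_{c_3}'(y_2)=4\epsilon\,r'(y)+o(\epsilon).$$
Letting $\epsilon\to0$ gives $r'(y)\le0$, so $f$ is log-convex. ■

**Proof of Theorem 1.** Write $T=T_\kappa$. By (F.1) and Lemma 1(i), $R$ and $T$ are integrable. Let $\theta=\mathbb E_uT/\mathbb E_uR\in(0,1]$. Then $\theta R$ is a convex risk statistic with the same mean as $T$. If $\kappa=1$, Lemma 1(i) forces $R=T$ almost surely, and there is nothing to prove. Assume $\kappa>1$.

Let $Z$ be as in Lemma 3, so that $0<Z\le\kappa T$. Define a probability measure by $d\mathbb Q=Z\,d\mathbb P_u/\mathbb E_uZ$. Because $Z$ is a monomial in $s$, Theorem 2(i) shows that $s$ has an MTP$_2$ density under $\mathbb Q$. By Lemma 3, $\Delta=(\theta R-T)/Z$ is non-decreasing in $s$. It is $\mathbb Q$-integrable, with
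$$\mathbb E_{\mathbb Q}\Delta=\mathbb E_u(\theta R-T)/\mathbb E_uZ=0.$$
Since $T=s_{M+1}/\kappa$, inequality (3) gives $\mathbb E_{\mathbb Q}\{\Delta\,\phi(\tilde T)\}\ge0$ for every bounded non-decreasing $\phi$. Equivalently,
$$\mathbb E_u\{(\tilde R-\tilde T)\,\phi(\tilde T)\}\ge0.\tag{9}$$

If $\Phi$ is Lipschitz, take expectations in
$$\Phi(\tilde R)=\Phi(\tilde T)+\Phi'(\tilde T)(\tilde R-\tilde T)+B_\Phi(\tilde R,\tilde T)$$
and apply (9) with $\phi=\Phi'$. This gives (2).

In general, let $\Phi_K$ be the convex function with $\Phi_K(1)=\Phi(1)$ whose derivative is $\Phi'$ clipped to $[\Phi'(1)-K,\Phi'(1)+K]$. As $K\to\infty$, $\Phi_K\uparrow\Phi$. Also $B_{\Phi_K}\uparrow B_\Phi$, because $B_\Phi(a,b)=\int_b^a(\Phi'(t)-\Phi'(b))dt$. Monotone convergence yields (2).

Finally, (2) implies $T-\mathbb E_uT\le_{cx}\theta(R-\mathbb E_uR)$. For any centred $V$, we have $\theta V\le_{cx}V$, since
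$$\mathbb E_u\Phi(\theta V)\le\theta\,\mathbb E_u\Phi(V)+(1-\theta)\Phi(0)\le\mathbb E_u\Phi(V).$$
This proves the last assertion. ■

**Proof of Corollary 1.** The map $\kappa\mapsto\mathbb E_uT_\kappa$ is continuous and strictly decreasing, and $T_M\le R\le T_1$ by Lemma 1(iii). So $\kappa$ exists and is unique.

Part (i) is (2) applied to $t\mapsto\Phi(t\,\mathbb E_uR-\tau)$. In the case of equality, strict convexity forces $R=T_\kappa$ almost surely. By continuity and symmetry, the identity then holds on $(u,\infty)^M$.

For (ii), both statistics take their values in $(u,\infty)$. The function $t\mapsto\mathbb E(Y_0-t)_+$ is convex. The function $\bar F$ is convex on $(u,\infty)$, because $r\ge0$, and is therefore an increasing limit there of convex functions defined on $\mathbb R$. Condition on the sample and apply (i). ■

**Proof of Corollary 2.** Put $Y_{(n+1)}=1$. By Rényi's representation, $T_k$ is distributed as $\bar P\prod_{j=k+1}^nV_j$, where the factors are independent, $\bar P$ is the mean of $k$ Pareto variables with tail index $\gamma$, and $V_j$ is Pareto with tail index $\gamma/j$. A Pareto variable $V$ with tail index $g<1/2$ satisfies
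$$\mathbb EV^2/(\mathbb EV)^2=1+g^2/(1-2g).$$
This gives the value of $\mathrm{var}(\tilde T)$. It remains to apply (2) with $\Phi(t)=(t-1)^2$. ■

**Proof of Proposition 1.** Choose $a\in(0,1)$ such that $R=aT_1+(1-a)T_n$ has the same mean as $T_\kappa$. Let $C=n/(1-a)$ and $m=\lceil\kappa\rceil\le n-1$.

If $R>y^*-\epsilon$, then all observations exceed $y^*-C\epsilon$. If $m$ observations exceed $y^*-\epsilon/2$, then so does $T_\kappa$. With $\Phi(t)=(t-y^*+\epsilon)_+$, we get
$$\mathbb E\Phi(R)\le\epsilon\,\bar F(y^*-C\epsilon)^n,\qquad\mathbb E\Phi(T_\kappa)\ge\frac\epsilon2\,\bar F(y^*-\epsilon/2)^m.$$
By regular variation, and since $m<n$, the first bound is smaller than the second when $\epsilon$ is small. ■

**Proof of Theorem 3.** If $\kappa=1$, then $R=T_1$ on $(0,\infty)^M$, and the result is clear. Let $\kappa>1$ and $m=\lceil\kappa\rceil$.

Under $\mathbb P_u$, and given $Y_{(M+1)}$ when $M<n$, the $M$ largest observations are the order statistics of an independent sample with density proportional to $f$ on $(v,\infty)$. Here $v=\max(u,Y_{(M+1)})$ if $M<n$, and $v=u$ otherwise. The difference $R-T_\kappa$ is invariant under translation. It is thus enough to prove that $\mathbb E(R-T_\kappa)\ge0$ for $M$ independent variables with a finite mean and a smooth log-convex density $f$ on $(0,\infty)$.

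Use the coordinates (1) with $\kappa$ replaced by $M$, and denote them by $\bar S_j$, $\sigma=(\sigma_2,\dots,\sigma_M)$ and $t=\bar S_M=\sum_iy_i$. Let $Z=\bar S_{m-1}$. By (4),
$$T_l-T_{l+1}=\frac{\bar S_l}{l(l+1)}\quad(l<M),\qquad T_{m-1}-T_\kappa=Z\Big(\frac1{m-1}-\frac1\kappa\Big).$$
Hence, up to an additive constant, $(T_l-T_\kappa)/Z$ equals
$$\sum_{j=l}^{m-2}\frac{\bar S_j/Z}{j(j+1)}\quad\text{if }l\le m-1,\qquad-\sum_{j=m-1}^{l-1}\frac{\bar S_j/Z}{j(j+1)}\quad\text{if }l\ge m.$$
Both expressions are non-decreasing functions of $\sigma$ alone. By coherence and Lemma 1(iii), the same is true of
$$\Delta=\frac{R-T_\kappa}Z=R\Big(\frac{y-T_\kappa\mathbf1}Z\Big).$$

The product of $Z$ and the Jacobian is a monomial in $(\sigma,t)$ with non-negative exponents. Consequently, there are a constant $C>0$ and a product probability measure $\pi$ on $(0,1)^{M-1}$, neither depending on $f$, such that
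$$\mathbb E(R-T_\kappa)=C\int_0^\infty t^M\int\Delta(\sigma)H_t(\sigma)\,d\pi(\sigma)\,dt,\qquad H_t=\prod_{i=1}^Mf(y_i).$$
For the exponential distribution, $H_t=e^{-t}$ does not depend on $\sigma$. The definition of $\kappa$ therefore gives $\int\Delta\,d\pi=0$.

For a log-convex $f$, the function $r=-f'/f$ is non-increasing, and Lemma 2 gives
$$D_j\log H_t=-\sum_{i\le j}(y_i-T_j)\big(r(y_i)-r(T_j)\big)\ge0,\qquad2\le j\le M.$$
So $H_t$ is non-decreasing in $\sigma$. For almost every $t$, both $H_t$ and $\Delta H_t$ are $\pi$-integrable, and (3) shows that the inner integral is non-negative. ■

**Proof of Theorem 4.** Use the notation of Lemma 4, and let $P=(P_1,\dots,P_N)$. This is a rescaled Pareto sample, so Theorem 1 applies to it with $M=n=N$ and no conditioning.

For each fixed $\kappa'\ge1$, $T_{\kappa'}(P)$ converges in distribution to $W_{\kappa'}$. The variable $\max_iP_i$ is bounded in $L^{1+\delta}$ for some $\delta>0$, by the density bound in the proof of Lemma 4. Hence the expectations of Lipschitz functions converge as well.

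Let $R_N^\circ=R_N(a_NP)/a_N$. As a function of $P$, it satisfies (R.1) and (R.2). By Lemmas 1(i) and 4,
$$\mathbb E|R_N/a_N-R_N^\circ|\to0,\qquad\mathbb E|T_\kappa/a_N-T_\kappa(P)|\to0.\tag{10}$$
For non-negative variables $A,B$ with positive means,
$$\mathbb E\Big|\frac A{\mathbb EA}-\frac B{\mathbb EB}\Big|\le\frac{2\,\mathbb E|A-B|}{\mathbb EA}.\tag{11}$$
The last assertion of the theorem follows from (10) and (11).

Now fix $\kappa'>\kappa$. We have $\liminf\mathbb ER_N^\circ\ge\mathbb EW_\kappa>\mathbb EW_{\kappa'}$, so $\mathbb ER_N^\circ\ge\mathbb ET_{\kappa'}(P)$ for large $N$. The average of $R_N^\circ$ over the permutations of its arguments is a convex risk statistic. It is also the conditional expectation of $R_N^\circ$ given the order statistics of $P$. Jensen's inequality and Theorem 1 give
$$\mathbb E\,\Phi\!\left(\frac{R_N^\circ}{\mathbb ER_N^\circ}\right)\ge\mathbb E\,\Phi\!\left(\frac{T_{\kappa'}(P)}{\mathbb ET_{\kappa'}(P)}\right).$$

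If $\Phi$ is Lipschitz, (10) and (11) allow us to replace $R_N^\circ$ by $R_N$ as $N\to\infty$. We then let $\kappa'\downarrow\kappa$, using the convergence $W_{\kappa'}\to W_\kappa$ in $L^1$. For a general convex $\Phi$, apply this to the functions $\Phi_K\uparrow\Phi$ from the proof of Theorem 1. ■
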